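# Uniform consistency of the expected degree depth by exchanging observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The expected degree depth of a point is the reciprocal of the mean number of independent observations needed to capture it in their convex hull. Cascos proved that, for absolutely continuous bivariate distributions, the empirical version of this depth converges uniformly almost surely. We give a short proof whose only probabilistic limit theorem is the strong law of large numbers. It rests on one inequality: the depths of a point with respect to two distributions differ by at most the largest difference between the probabilities that they assign to a convex cone. Combined with standard Vapnik–Chervonenkis theory, the argument also gives uniform consistency for every distribution on $\mathbb R^p$, and the rate $n^{-1/2}$ in mean when $p=2$.

**Keywords:** convex cone; convex hull; data depth; expected degree depth; uniform consistency.

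**AMS subject classifications:** 62H05; 60D05

## 1 Introduction

A depth function ranks the points of $\mathbb R^p$ from the center of a probability distribution outwards. In practice the ranking is computed from a sample, so one needs to know that the empirical depth approximates the population depth at all points simultaneously.

Cascos (2007) introduced the expected degree depth and proved, in his Theorem 13, that it has this property for absolutely continuous distributions in the plane. That theorem is our subject, and his proof is the only earlier one that we know. It starts from an integral formula for the depth, derived from Jewell and Romano (1982), and from an empirical counterpart. Both have probabilities of halfplanes in their denominators, so the plane is split in two. Shallow points are handled through the consistency of the halfspace depth (Donoho and Gasko, 1992). Deep points require a uniform law of large numbers for the integrands, obtained from a criterion of Gaenssler and Stute (1979), and a further estimate for the random denominators.

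We work directly with the series that defines the depth, and compare two distributions by exchanging their observations one at a time. This telescoping device is standard, and its use for the simplicial depth, where it leads to probabilities of cones, goes back to Dümbgen (1992). Cascos already observes that Dümbgen's arguments apply to any fixed number $k$ of observations. However, the plain telescoping bound grows linearly in $k$ and cannot be summed. Our contribution is to keep track of the fact that an exchange has no effect once the point is covered. The errors then form a convolution, which cancels when reciprocals are taken. No formula for the depth, splitting of the plane, or estimate of the tail of the series is needed.

Section 2 fixes the notation. Section 3 contains the comparison inequality, the proof of Cascos's theorem (Section 3.1), and two extensions on which that proof does not depend (Section 3.2). Section 4 closes with some remarks.

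## 2 Depths and cones

Let $P$ be a Borel probability on $\mathbb R^p$ and let $X_1,X_2,\ldots$ be independent observations from it. We write $\operatorname{co}$ for the convex hull, with $\operatorname{co}\emptyset=\emptyset$. The *expected degree depth* of $x\in\mathbb R^p$ is
$$
\mathrm{ED}(x;P):=\Big(\sum_{k=0}^\infty \Pr\big(x\notin\operatorname{co}\{X_1,\ldots,X_k\}\big)\Big)^{-1},\tag{1}
$$
where $1/\infty=0$. The term with $k=0$ equals 1. As in Cascos (2007), the *empirical expected degree depth* is $\mathrm{ED}(\cdot\,;P_n)$, where $P_n$ is the empirical distribution of the first $n$ observations.

For a point $x$ and a finite set $S\subset\mathbb R^p$, consider the closed convex cone with apex $x$
$$
C(x,S):=\Big\{x+\sum_{s\in S}t_s(x-s):\ t_s\ge 0\Big\},\qquad C(x,\emptyset):=\{x\}.
$$
If $x\notin\operatorname{co}S$, then
$$
x\in\operatorname{co}(S\cup\{y\})\quad\text{if and only if}\quad y\in C(x,S).\tag{2}
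$$
Indeed, a convex combination of $y$ and the points of $S$ that equals $x$ must give positive weight to $y$. Dividing by that weight gives $y-x=\sum_s t_s(x-s)$ with $t_s\ge0$. Conversely, this equation gives $x=(y+\sum_s t_s s)/(1+\sum_s t_s)$.

We compare two probabilities through
$$
\Delta(P,Q):=\sup_C|P(C)-Q(C)|,
$$
where $C$ runs over all the cones $C(x,S)$.

## 3 Consistency of the expected degree depth

**Proposition 1.** *For all probabilities $P,Q$ on $\mathbb R^p$ and all $x\in\mathbb R^p$,*
$$
|\mathrm{ED}(x;P)-\mathrm{ED}(x;Q)|\le\Delta(P,Q).
$$

*Proof.* Write $\Delta=\Delta(P,Q)$. Take $X_1,X_2,\ldots$ from $P$ and $Y_1,Y_2,\ldots$ from $Q$, all independent, and for $i,j\ge0$ put
$$
S_{i,j}:=\{X_1,\ldots,X_i,Y_1,\ldots,Y_j\},\qquad u_{i,j}:=\Pr(x\notin\operatorname{co}S_{i,j}).
$$
The terms of the series (1) for $P$ and $Q$ are $a_k:=u_{k,0}$ and $b_k:=u_{0,k}$. If the hull of $S_{i,j}$ misses $x$, so do the hull of its $X$'s and the hull of its $Y$'s. Thus $u_{i,j}\le a_ib_j$ by independence.

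Condition on $S_{i,j}$ and add either $X_{i+1}$ or $Y_{j+1}$. If $x$ is already covered, it stays covered in both cases. Otherwise, by (2), it becomes covered with probability $P(C)$ or $Q(C)$ respectively, where $C=C(x,S_{i,j})$. Hence
$$
|u_{i+1,j}-u_{i,j+1}|\le\Delta\,u_{i,j}\le\Delta\,a_ib_j .
$$
Passing from $u_{k,0}$ to $u_{0,k}$ in $k$ such exchanges, we get
$$
|a_k-b_k|\le\Delta\sum_{i+j=k-1}a_ib_j .
$$
Let $A_m:=a_0+\cdots+a_m$ and $B_m:=b_0+\cdots+b_m$, both at least 1. Summing over $k\le m$ gives $|A_m-B_m|\le\Delta A_mB_m$, that is,
$$
\big|A_m^{-1}-B_m^{-1}\big|\le\Delta.\tag{3}
$$
As $m\to\infty$, the two reciprocals tend to the two depths, whether or not the series converge. ∎

### 3.1 Bivariate degree

It remains to see that $\Delta(P_n,P)\to0$. This is a very special case of the Glivenko–Cantelli theorem for convex sets of Ranga Rao (1962). We include the usual grid argument to keep the proof self-contained.

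**Lemma 2.** *If $P$ is absolutely continuous on $\mathbb R^2$, then $\Delta(P_n,P)\to0$ a.s.*

*Proof.* Given $\varepsilon>0$, take a square $K=[-R,R)^2$ with $P(K^c)<\varepsilon$, and divide it into $\ell^2$ congruent half-open square cells. A union of at most $4\ell$ cells has area at most $16R^2/\ell$. By absolute continuity, we can fix $\ell$ so that every such union has probability less than $\varepsilon$. Let $\mathcal G$ be the finite partition formed by the cells and $K^c$.

For a convex cone $C$, let $C^-$ be the union of the cells contained in $C$, and let $C^+$ be the union of $K^c$ and the cells that meet $C$. Then $C^-\subseteq C\subseteq C^+$, and each cell in $C^+\setminus C^-$ meets the boundary of $C$. That boundary lies in two lines. A line meets fewer than $2\ell$ cells, because the row and column indices are monotone along it. Therefore $P(C^+\setminus C^-)<2\varepsilon$. Since $P_n(C^-)\le P_n(C)\le P_n(C^+)$, it follows that
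$$
\Delta(P_n,P)\le2\varepsilon+\sum_{G\in\mathcal G}|P_n(G)-P(G)|.
$$
The finite sum tends to zero a.s. by the strong law of large numbers. Finally, let $\varepsilon$ run through $1,1/2,1/3,\ldots$ ∎

**Theorem 3** (Cascos, 2007, Th. 13). *If $P$ is absolutely continuous on $\mathbb R^2$, then*
$$
\sup_{x\in\mathbb R^2}|\mathrm{ED}(x;P_n)-\mathrm{ED}(x;P)|\longrightarrow0\quad\text{a.s. as }n\to\infty.
$$

*Proof.* By Proposition 1, applied to each realization of $P_n$, the supremum is at most $\Delta(P_n,P)$. This tends to zero a.s. by Lemma 2. ∎

### 3.2 Further properties

The constant in Proposition 1 cannot be lowered.

**Example 4.** Let $P^t$ give mass $t\in[0,1]$ to $x$ and mass $1-t$ to a fixed point $z\ne x$. The point $x$ is covered exactly when it has been drawn, so $\mathrm{ED}(x;P^t)=t$. Also $\Delta(P^t,P^s)=|t-s|$, and equality holds in Proposition 1.

To go beyond the assumptions of Theorem 3, we replace Lemma 2 by the following standard result. Let $\delta_{n,r}$ be the supremum of $|P_n(H)-P(H)|$ over all intersections $H$ of at most $r$ closed halfspaces of $\mathbb R^p$. These sets form a Vapnik–Chervonenkis class, and for every probability $P$ and every fixed $r$,
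$$
\delta_{n,r}\to0\quad\text{a.s.},\qquad \mathbb E\,\delta_{n,r}\le c_{p,r}\,n^{-1/2},\tag{4}
$$
where $c_{p,r}$ depends only on $p$ and $r$. See Vapnik and Chervonenkis (1971) and van der Vaart and Wellner (1996, Section 2.6 and Ths. 2.4.3 and 2.14.1).

**Corollary 5.** *For every probability $P$ on $\mathbb R^2$, the error $\sup_x|\mathrm{ED}(x;P_n)-\mathrm{ED}(x;P)|$ is bounded by $\delta_{n,3}$. This bound tends to zero a.s. and has mean at most $c\,n^{-1/2}$ for an absolute constant $c$.*

*Proof.* A closed convex cone in the plane is a point, a ray, a line, an angle of at most $\pi$, or the whole plane. Each is an intersection of at most three closed halfplanes. Apply Proposition 1 and (4). ∎

For $p\ge3$ a cone may have arbitrarily many facets, so we stop the series at a fixed term.

**Theorem 6.** *For every $p\ge1$ and every probability $P$ on $\mathbb R^p$,*
$$
\sup_{x\in\mathbb R^p}|\mathrm{ED}(x;P_n)-\mathrm{ED}(x;P)|\longrightarrow0\quad\text{a.s. as }n\to\infty.
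$$

*Proof.* We keep the notation of the proof of Proposition 1 and fix $m\ge1$. Splitting a sample into two independent blocks gives $a_{m+k}\le a_ma_k$ (such a splitting is also used by Hayakawa et al., 2021, proof of Prop. 4). Hence $A_M-A_m\le a_mA_M$ for $M>m$. Since $(a_k)$ is nonincreasing, we also have $A_m\ge(m+1)a_m$. Dividing the first of these two bounds by $A_mA_M$ and letting $M\to\infty$, we obtain
$$
0\le A_m^{-1}-\mathrm{ED}(x;P)\le\frac{a_m}{A_m}\le\frac1{m+1}\tag{5}
$$
for every distribution and every point.

The proof of (3) only involves cones $C(x,S)$ with $|S|<m$. Such a cone is an intersection of at most $r:=2p+2^m$ closed halfspaces. Indeed, at most $2p$ halfspaces cut out its affine hull, one more is needed for each facet, and each facet is generated by a subset of the generators. So, for $Q=P_n$, inequality (3) holds with $\delta_{n,r}$ in place of $\Delta$. Together with (5) for $P$ and for $P_n$, this yields
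$$
\sup_x|\mathrm{ED}(x;P_n)-\mathrm{ED}(x;P)|\le\delta_{n,r}+\frac2{m+1}.
$$
Let $n\to\infty$, using (4), and then let $m\to\infty$. ∎

## 4 Concluding remarks

The mean number of observations needed to cover a point can be very large or infinite, and it is then highly sensitive to the distribution. Proposition 1 shows that its reciprocal is nevertheless Lipschitz in the distribution, with constant 1 for the discrepancy over cones. The inequality makes no assumption on the distributions or on the point. For this reason, shallow points, sample points and points aligned with two observations need no separate treatment.

Cascos (2007) leaves open the estimation of the expected degree depth in higher dimensions. Theorem 6 shows that the empirical depth is a strongly uniformly consistent estimator in every dimension. It does not provide an efficient algorithm to compute that estimator for $p\ge3$.

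## References

Cascos, I. (2007). Depth functions based on a number of observations of a random vector. Working Paper 07-29, Statistics and Econometrics Series, Universidad Carlos III de Madrid. Statements are cited from the later, revised manuscript with the same title.

Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* 20, 1803–1827.

Dümbgen, L. (1992). Limit theorems for the simplicial depth. *Statist. Probab. Lett.* 14, 119–128.

Gaenssler, P. and Stute, W. (1979). Empirical processes: a survey of results for independent and identically distributed random variables. *Ann. Probab.* 7, 193–243.

Hayakawa, S., Lyons, T. and Oberhauser, H. (2021). Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250.

Jewell, N. P. and Romano, J. P. (1982). Coverage problems and random convex hulls. *J. Appl. Probab.* 19, 546–561.

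Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* 33, 659–680.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 264–280.
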